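\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\VAL}{\mathrm{VAL}}
\newcommand{\PRED}{\mathrm{PRED}}
\newcommand{\BEST}{\mathrm{BEST}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Sublinear Policy Value Estimation in Misspecified Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether the value of a linear policy can be estimated from fewer samples than dimensions when the rewards are not linear. The target is the true expected reward of the policy that is greedy for the population least-squares fit. For a fixed number of arms and under a margin condition, we prove that estimating it to error $\eps$ in dimension $d$ takes $d^{1-\Theta(\eps^2)}$ samples. Our algorithm allows arbitrary bounded rewards and an unknown sub-Gaussian context distribution with unknown, well-conditioned covariance. The lower bound holds for adaptive algorithms and standard Gaussian contexts. For Gaussian contexts we also find the exact limit of the minimax error with $d^\alpha$ samples. On $(1/2,1)$ it is a step function of $\alpha$, with infinitely many jumps, all located among $2/3,\,3/4,\,4/5,\ldots$
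\end{abstract}

\section{Introduction}

Suppose that a linear reward model will eventually be fit to a large randomized experiment, and that its greedy policy will then be deployed. We are interested in how early one can tell what that policy will earn, \emph{if the linear model is wrong}.

Kong, Valiant and Brunskill~\cite{KVB} showed that when the rewards are linear and the contexts are Gaussian with known covariance, about $\sqrt d$ samples per arm determine the value of the optimal policy, although finding that policy takes order $d$. Their motivation is a designer who wants to know whether the current features and arms are worth pursuing. Such a designer has little reason to trust the linear model, and without it the quantity in~\cite{KVB} splits into three. There is the reward that the best linear fit \emph{predicts} for its greedy policy, the reward that this policy \emph{earns}, and the reward of the \emph{best} linear policy. The algorithm of~\cite{KVB} estimates the first. A designer who explores uniformly and then commits to the least-squares policy will receive the second.

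Earlier work on estimating a value without learning a policy assumes a correct reward model. Lee et al.~\cite{Lee} extend the $\sqrt d$ rate to non-Gaussian contexts with known moments and linear rewards. Related questions have been studied for non-contextual linear bandits~\cite{OVE} and for many unrelated treatment effects~\cite{Koch}. In regression, the explained variance can be estimated from $O(\sqrt d)$ samples when the covariance is known~\cite{Dicker}, and Kong and Valiant~\cite{KV} prove this for arbitrary labels. Their result on classification error, however, needs Gaussian data and a known link function.

A separate literature studies unknown links in single-index models. Sawaya, Uematsu and Imaizumi~\cite{SUI} estimate a monotone link by deconvolution, from Gaussian samples whose number is proportional to $d$. Eftekhari, Banerjee and Ritov~\cite{EBR} estimate its Hermite coefficients in sparse models. We assume neither index structure nor sparsity, and our sample size is polynomially smaller than $d$.

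Our estimator uses the reduction of a value to moments by polynomial approximation, as in~\cite{Lee}, together with band-limited smoothing~\cite{DKN} and unbiased estimates of covariance powers in the spirit of~\cite{KV}. Two approximations are needed, one for the decision rule and one for the inverse covariance. Composing them would multiply their degrees. We truncate them jointly, so that an unknown covariance changes only the constant in $d^{1-c\eps^2}$.

The lower bounds use moment matching~\cite{LNS,CL} along a hidden direction~\cite{DKS}. The usual second moment argument compares each hypothesis to pure noise. That fails here, since both hypotheses contain a linear signal which is detectable after $\sqrt d$ rounds. We instead express the rewards as a mixture, condition on the rounds in which the two hypotheses agree, and apply the second moment argument to the resulting posterior. Repeating this along a path compares any two reward functions with matching moments, which is what yields exact constants.

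Our main contribution is that the three quantities have three different sample complexities. For standard Gaussian contexts and small constant $\eps$, the predicted value takes order $\sqrt d$ samples, the earned value takes $d^{1-\Theta(\eps^2)}$, and the best value takes $\Omega(d)$. To our knowledge, no sublinear estimator of the earned value was known without a reward model.

\section{Problem Setting}

A bandit is a distribution of pairs $(x,y)\in\R^d\times\R^K$, with $K\ge2$. In each round a fresh pair is drawn. The algorithm sees $x$, picks an arm $a$, and sees only $y_a$. Let $\mu_a(x)=\E[y_a\mid x]$, $\phi=(1,x)\in\R^D$ with $D=d+1$, and $\Sigma=\E[\phi\phi^\top]$. The least-squares coefficients, the \emph{scores} and the least-squares policy are
\[
\theta_a=\Sigma^{-1}\E[y_a\phi],\qquad z_a=\ip{\theta_a}{\phi},\qquad \pi(x)=\argmax_a z_a .
\]
The three quantities of the introduction are
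\[
\PRED=\E[\max_a z_a],\qquad \VAL=\E[\mu_{\pi(x)}(x)],\qquad \BEST=\sup_{\pi'}\E[\mu_{\pi'(x)}(x)],
\]
where $\pi'$ ranges over all policies $\argmax_a\ip{\theta'_a}{\phi}$. If $\mu_a=z_a$ for all $a$, each equals the optimal value studied in~\cite{KVB}. Our goal is to estimate $\VAL$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\gap(z)$ for the difference between the two largest scores. We assume the following, for constants $L\ge 2$ and $\gamma>0$.
\begin{itemize}
\item[(A1)] \emph{Contexts:} $\Sigma\succeq L^{-2}I$, and $\|\ip v\phi\|_p\le L\sqrt p\,\|v\|$ for all $v$ and $p\ge2$.
\item[(A2)] \emph{Rewards:} $\|y_a\|_4\le L$ and $|\mu_a-\mu_b|\le L+|z_a-z_b|$ for all $a,b$.
\item[(A3)] \emph{Margin:} $\Pr(\gap(z)<t)\le t/\gamma$ for all $t>0$.
\end{itemize}
Standard Gaussian contexts satisfy (A1). All rewards in $[-1,1]$ satisfy (A2), and its second part also holds whenever $|\mu_a-z_a|\le1$ for all $a$. Condition (A3) is the usual margin condition~\cite{GZ}. For $x\sim N(0,I_d)$ it holds once the slopes of distinct arms are a constant distance apart. Some such condition is needed even when $d=1$: if two scores coincide, an arbitrarily small change in the rewards can reverse $\pi$ and move $\VAL$ by a constant.

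Unless stated otherwise, $C$, $c$ and $O(\cdot)$ involve positive constants that depend only on $K,L,\gamma$.

\section{Summary of Results}

Our first result uses no unlabeled data, and no knowledge of the bandit beyond $K,L,\gamma$.

\begin{cor}[Main result, unknown context distribution]\label{cor:main}
Assume (A1)--(A3), and let $C/\sqrt{\log d}\le\eps\le1$ and $0<\delta\le1/2$. With probability $1-\delta$, the median of $O(\log(1/\delta))$ runs of Algorithm~\ref{alg} is within $\eps$ of $\VAL$, for a total number of samples
\[
T=O\Big(\frac{d^{\,1-c\eps^2}}{\eps^2}\log(1/\delta)\Big).
\]
\end{cor}

The form of the exponent is optimal, even for known Gaussian contexts and nearly linear rewards.

\begin{theorem}[Lower bound for adaptive algorithms]\label{thm:lb}
There are absolute constants $c,d_0$ such that the following holds for $d\ge d_0$, $0<\zeta\le1$ and $0<\eps\le\zeta/33$. Consider the two-armed bandits with $x\sim N(0,I_d)$ that satisfy (A1)--(A3) with $L=2$, $\gamma=1/2$, and have $|\mu_a-z_a|\le\zeta$. An algorithm that estimates $\VAL$ within $\eps$ with probability $2/3$ on all of them needs
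\[
T\ge c\,d^{\,1-(33\eps/\zeta)^2}
\]
rounds. The bound with $\zeta=1$ also holds if the condition $|\mu_a-z_a|\le\zeta$ is replaced by $y_a\in\{\pm1\}$.
\end{theorem}

Thus the sample complexity is $d^{1-\Theta(\eps^2)}$ for $\eps$ between $C\sqrt{\log\log d/\log d}$ and a small constant. For $\eps=O(1/\sqrt{\log d})$ it is $\Omega(d)$, which explains the range of $\eps$ in Corollary~\ref{cor:main}. The dependence on $\zeta$ is also correct, so the $\sqrt d$ rate of~\cite{KVB} survives down to accuracy of order $\zeta$ and no further.

\begin{cor}[Nearly linear rewards]\label{cor:near}
Assume $x\sim N(0,I_d)$, (A2), (A3), and $|\mu_a-z_a|\le\zeta\le1$ for all $a$. Then $\VAL$ can be estimated within $\eps$ with probability $2/3$ from $O_{\eps,\zeta}(\sqrt d)$ samples if $\eps>\zeta$, and from $O_{\eps,\zeta}(d^{1-c\eps^2/\zeta^2})$ samples if $\eps\le\zeta$.
\end{cor}

For Gaussian contexts we can say exactly what $d^\alpha$ samples achieve. Let $\mathcal G_d(\gamma)$ be the set of $K$-armed bandits with $x\sim N(0,I_d)$ and $y\in[-1,1]^K$ that satisfy (A3). The \emph{score moments of degree $j$} are the numbers $\E[y_az_{b_1}\cdots z_{b_j}]$. Each degree has its own threshold.

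\begin{proposition}[Thresholds for the score moments]\label{prop:thr}
Fix $k\ge2$, $\gamma\le1/2$ and a sufficiently small constant accuracy. On $\mathcal G_d(\gamma)$, estimating the score moments of degree at most $k$ with probability $2/3$ takes $\Theta(d^{k/(k+1)})$ rounds, with constants that also depend on $k$ and the accuracy.
\end{proposition}

Exponents of this form arise in~\cite{KV} from powers of an unknown covariance. Here the covariance is known, and they arise from the nonlinearity of the rewards. Between two thresholds, the minimax error is precisely the ambiguity left by the estimable moments. Define
\begin{align*}
\mathcal R_d(T)&=\inf\ \sup_{\nu\in\mathcal G_d(\gamma)}\E|\widehat{\VAL}-\VAL(\nu)|,\\
\omega_k(\gamma)&=\tfrac12\sup|\VAL(\nu)-\VAL(\nu')|.
\end{align*}
The infimum is over adaptive $T$-round algorithms. The last supremum is over pairs $\nu,\nu'\in\bigcup_d\mathcal G_d(\gamma)$ with the same score moments of degree at most $k$. The proof shows that $d=K$ suffices in it. The function $\omega_k$ is nonincreasing, and we write $\omega_k(\gamma+)$ for its right limit.

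\begin{theorem}[Exact limiting error, Gaussian contexts]\label{thm:exact}
Fix $k\ge1$, $0<\gamma<1/2$ and $\frac{k}{k+1}<\alpha<\frac{k+1}{k+2}$. Then
\[
\frac1{32\sqrt k}\le\omega_k(\gamma+)\le\liminf_{d\to\infty}\mathcal R_d(\lceil d^\alpha\rceil)\le\limsup_{d\to\infty}\mathcal R_d(\lceil d^\alpha\rceil)\le\omega_k(\gamma)\le\frac C{\sqrt k}.
\]
In particular, $\mathcal R_d(\lceil d^\alpha\rceil)\to\omega_k(\gamma)$ for all but countably many $\gamma$. The upper bound is attained by a passive algorithm. For $K=2$ and $g\sim N(0,1)$,
\[
\lim_{\gamma\downarrow0}\omega_k(\gamma)=\sup_{t\in\R}e_k(t),\qquad\text{where }e_k(t)=\min_{\deg p\le k}\E|\sign(g-t)-p(g)|.
\]
\end{theorem}

For example, $d^{0.66}$ adaptive rounds give the same limiting error as $d^{0.51}$ passive ones. Finally, a standard argument shows that $\VAL$ cannot be replaced by $\BEST$ in these results.

\begin{proposition}[The best linear policy]\label{prop:best}
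For $K=2$, estimating $\BEST$ within $1/100$ with probability $2/3$ on $\mathcal G_d(1/20)$ takes more than $(d-1)/8$ rounds.
\end{proposition}

\section{The Estimators}

We have $\VAL=\sum_a\E[y_a\mathbf 1\{\pi(x)=a\}]$, and each indicator is a function of the $K$ scores. Replacing it by a polynomial of degree $k$ costs $O(1/\sqrt k)$, and leaves us with score moments. If $\Sigma=I$, we can estimate a score moment without bias by substituting an independent estimate of $\theta_b$ in each factor $z_b$. With $n\ll d$ samples, every factor has variance about $d/n$. Averaging over $n$ fresh contexts still gives a leading variance term $(d/n)^k/n$, which is small when $n\gg d^{k/(k+1)}$.

For unknown $\Sigma$, put $h=1/(2L^2)$ and $q=1-1/(2L^4)$. By (A1), $0\preceq I-h\Sigma\preceq qI$, and by Cauchy--Schwarz, $h\|\E[y_b\phi]\|\le1$. Hence
\begin{equation}\label{eq:neumann}
\theta_b=\sum_{l\ge1}\Delta_{b,l},\qquad\Delta_{b,l}=h(I-h\Sigma)^{l-1}\E[y_b\phi],\qquad\|\Delta_{b,l}\|\le q^{l-1}.
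\end{equation}
Estimating $\Delta_{b,l}$ will take $l$ batches of samples, so we charge it weight $l$. A \emph{word} is a sequence $\sigma=((b_1,l_1),\ldots,(b_m,l_m))$ with $b_i\in[K]$ and $l_i\ge1$. Its length is $m=m(\sigma)\ge0$, and its weight is $|\sigma|=\sum_il_i$. Set
\[
X_\sigma=\prod_{i=1}^m\ip{\Delta_{b_i,l_i}}{\phi},\qquad M_{a,\sigma}=\E[y_aX_\sigma].
\]

\subsection{Main Algorithm}

The next proposition shows that words of total weight $k$ give the same order of accuracy as polynomials of degree $k$ in the exact scores. We use the convention $0^0=1$.

\begin{proposition}\label{prop:approx}
For every $k\ge1$ there are coefficients $c_{a,\sigma}$, depending only on $k,K,L$, such that under (A1)--(A3) the random variables $p_a=\sum_{|\sigma|\le k}c_{a,\sigma}X_\sigma$ satisfy
\[
\E|p_a-\mathbf 1\{\pi(x)=a\}|\le\frac C{\sqrt k},\qquad\Big|\VAL-\sum_a\E[y_ap_a]\Big|\le\frac C{\sqrt k}.
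\]
Moreover, $\sum_a\sum_{|\sigma|\le k}|c_{a,\sigma}|\,(4L^2m(\sigma))^{m(\sigma)/2}\le C^k$.
\end{proposition}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE \textbf{Input}: weight $k$ and batch size $n$.
\STATE Collect batches $0,1,\ldots,k$, each consisting of $n$ pulls of every arm.
\STATE In each batch $j\ge1$, let $\hat g_{b,j}$ be the average of $y_b\phi$ over the pulls of arm $b$, and let $\hat\Sigma_j$ be the average of $\phi\phi^\top$ over the pulls of arm $1$.
\FOR{each word $\sigma=((b_1,l_1),\ldots,(b_m,l_m))$ with $|\sigma|\le k$}
\STATE Assign disjoint sets of $l_1,\ldots,l_m$ batches among $1,\ldots,k$ to the $m$ letters.
\STATE For letter $i$, with batches $j_1,\ldots,j_{l_i}$, set $v_i\gets h(I-h\hat\Sigma_{j_{l_i}})\cdots(I-h\hat\Sigma_{j_2})\,\hat g_{b_i,j_1}$.
\STATE For each $a$, let $\hat M_{a,\sigma}$ be the average of $y_a\prod_i\ip{v_i}{\phi}$ over the pulls of arm $a$ in batch $0$.
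\ENDFOR
\STATE \textbf{Output}: $\widehat{\VAL}=\sum_a\sum_{|\sigma|\le k}c_{a,\sigma}\hat M_{a,\sigma}$.
\end{algorithmic}
\caption{Estimating $\VAL$, the Value of the Least-Squares Policy [Corollary~\ref{cor:main}]}\label{alg}
\end{algorithm}

There are $\binom kmK^m$ words of length $m$ and weight at most $k$, and so $(K+1)^k$ in total. Corollary~\ref{cor:main} uses $k=O(\log d)$. Given the coefficients, which do not depend on the data, the running time is therefore polynomial in $d$.

\begin{theorem}[Error of Algorithm~\ref{alg}]\label{thm:alg}
Under (A1)--(A3), for $k\ge1$ and $n\ge\sqrt D$,
\[
\|\widehat{\VAL}-\VAL\|_2\le\frac C{\sqrt k}+\frac{C^k(1+4D/n)^{k/2}}{D^{1/4}} .
\]
\end{theorem}

\subsection{Estimating the Moments}

\begin{proposition}\label{prop:var}
Define $s_l$ by $1+Ds_l=(1+4D/n)^l$. Under (A1) and (A2), $\E[\hat M_{a,\sigma}]=M_{a,\sigma}$ and
\[
\Var[\hat M_{a,\sigma}]\le L^2(4L^2m)^m\Big[\frac{(1+4D/n)^{|\sigma|}}n+\prod_{i=1}^m\big(1+\sqrt D\,s_{l_i}\big)-1\Big].
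\]
\end{proposition}

\begin{proof}
The batches are independent, so the $v_i$ are independent with means $\bar v_i=\Delta_{b_i,l_i}$. This gives unbiasedness.

We claim that $\mathrm{Cov}(v_i)\preceq s_{l_i}I$, and hence $\E\|v_i\|^2\le1+Ds_{l_i}$. Let $e$ be a unit vector. For $l=1$, we have $\Var\ip e{h\hat g}\le h^2\|y_b\|_4^2\|\ip e\phi\|_4^2/n\le1/n\le s_1$. Suppose $v$ satisfies the claim at level $l$, and let $v'=(I-h\hat\Sigma)v$ with a fresh batch. Conditioning on $v$,
\[
\Var\ip e{v'}\le\Var\ip{(I-h\Sigma)e}v+\frac{h^2}n\E[\ip e\phi^2\ip v\phi^2]\le s_l+\frac4n(1+Ds_l)=s_{l+1}.
\]

Now condition $\hat M_{a,\sigma}$ on $v_1,\ldots,v_m$. By H\"older's inequality and (A1) with $p=4m$, the conditional variance is at most $n^{-1}L^2(4L^2m)^m\prod_i\|v_i\|^2$. Its expectation gives the first term of the bound.

The conditional mean is $\sum_{S\subseteq[m]}\ip{A_S}{\bigotimes_{i\in S}(v_i-\bar v_i)}$, where
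\[
A_S=\E[G_S\,\phi^{\otimes|S|}],\qquad G_S=y_a\prod_{i\notin S}\ip{\bar v_i}\phi .
\]
These terms are orthogonal, so its variance is at most $\sum_{S\ne\emptyset}\|A_S\|_F^2\prod_{i\in S}s_{l_i}$. Let $(G_S',\phi')$ be an independent copy of $(G_S,\phi)$. Applying (A1) given $\phi'$, and then to each coordinate of $\phi'$, gives $\|\ip\phi{\phi'}\|_p\le L^2p\sqrt D$. With $j=|S|$, Cauchy--Schwarz yields
\[
\|A_S\|_F^2=\E[G_SG_S'\ip\phi{\phi'}^j]\le\E[G_S^2]\,\|\ip\phi{\phi'}\|_{2j}^j\le L^2(4L^2m)^{m-j}(2L^2j\sqrt D)^j .
\]
This is at most $L^2(4L^2m)^mD^{j/2}$, and summing over $S\neq\emptyset$ gives the rest of the bound.
\end{proof}

When $\Sigma=I$ we have $\Delta_{b,1}=h\theta_b$. Words with all $l_i=1$ then give unbiased estimates of the score moments of degree at most $k$. Since $s_1=4/n$, their variance for $\sqrt d\le n\le d$ is
\begin{equation}\label{eq:iso}
O_k\Big(\frac{d^k}{n^{k+1}}+\frac{\sqrt d}n\Big).
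\end{equation}

\section{Conclusion}

The reward of the least-squares policy can be estimated before that policy can be learned, with no reward model and no knowledge of the context distribution beyond its tails and conditioning. The price of misspecification is that the exponent $1/2$ becomes $1-\Theta(\eps^2)$. Our constants are far from practical, and we have treated the number of arms as fixed. We leave open the optimal dependence on $K$, and the exact limiting error when the context distribution is unknown.

\section{Proof of Proposition~\ref{prop:approx}}

\begin{proof}
Let $\xi\in\R^K$ have independent coordinates with density proportional to $(\sin(s/4)/s)^4$. This density has a finite first moment, and its Fourier transform is supported in $[-1,1]$. For $R>0$, let $\pi'=\argmax_b(z_b+\xi_b/R)$ and $F_a(z)=\Pr_\xi(\pi'=a)$.

\emph{Smoothing.} If $\pi'\ne\pi$, then $\gap(z)\le z_\pi-z_{\pi'}\le2\max_b|\xi_b|/R$. By (A3), $\Pr(\pi'\ne\pi)\le C/R$. Using (A2) as well,
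\begin{equation}\label{eq:smooth}
\E|F_a(z)-\mathbf 1\{\pi=a\}|\le\frac CR,\qquad\Big|\VAL-\sum_a\E[y_aF_a(z)]\Big|=|\E[\mu_\pi-\mu_{\pi'}]|\le\frac CR .
\end{equation}

\emph{Truncation.} The function $F_a$ is bounded by $1$. It is the convolution of an indicator with the density of $\xi/R$, so its Fourier transform is supported in $[-R,R]^K$. Bernstein's inequality states that $\sup|f'|\le R\sup|f|$ for a bounded $f$ with Fourier support in $[-R,R]$. Applied repeatedly, it bounds every $m$th order partial derivative of $F_a$ by $R^m$. So $F_a$ equals its Taylor series at $0$. Define
\[
c_{a,\sigma}=\frac1{m!}\,\partial_{b_1}\cdots\partial_{b_m}F_a(0),\qquad\text{so that}\quad|c_{a,\sigma}|\le\frac{R^m}{m!}.
\]
Let $\tau=q^{-1/2}>1$ and $W=\sum_{b,l}\tau^l|\ip{\Delta_{b,l}}\phi|$. Summing over all words,
\[
\sum_\sigma\tau^{|\sigma|}|c_{a,\sigma}X_\sigma|\le\sum_{m\ge0}\frac{(RW)^m}{m!}=e^{RW}.
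\]
Substituting \eqref{eq:neumann} in the Taylor series therefore gives the absolutely convergent expansion $F_a(z)=\sum_\sigma c_{a,\sigma}X_\sigma$, and $|F_a(z)-p_a|\le\tau^{-k}e^{RW}$.

By \eqref{eq:neumann} and (A1), $\|W\|_p\le KL\sqrt p\sum_l\tau^lq^{l-1}$, and this series converges. Thus $W$ is sub-Gaussian, and $\|e^{RW}\|_2\le C_1e^{C_1R^2}$ for some $C_1=C_1(K,L)$. Choose $R$ so that $C_1R^2=\frac k2\log\tau$. Then $R=c\sqrt k$ and
\[
\|F_a(z)-p_a\|_2\le C_1\tau^{-k/2}\le C/\sqrt k .
\]
With \eqref{eq:smooth} and Cauchy--Schwarz, this proves the first two claims.

\emph{Coefficients.} There are at most $2^kK^m$ words of length $m$ and weight at most $k$. Since $m^m\le e^mm!$ and $\sum_mu^m/\sqrt{m!}\le\sqrt2e^{u^2}$, the sum in the last claim is at most
\[
K2^k\sum_{m\ge0}\frac{(2\sqrt e\,KLR)^m}{\sqrt{m!}}\le\sqrt2\,K2^ke^{CR^2}\le C^k.\qedhere
\]
\end{proof}

\section{Proofs of the Upper Bounds}

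\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Expanding the products shows that
\[
\prod_i(1+\sqrt Ds_{l_i})-1\le D^{-1/2}\prod_i(1+Ds_{l_i}).
\]
For $n\ge\sqrt D$, the bracket in Proposition~\ref{prop:var} is thus at most $2(1+4D/n)^k/\sqrt D$. The triangle inequality in $L^2$ and the coefficient bound of Proposition~\ref{prop:approx} give the second term of the theorem. The first term is the bias, since $\E[\widehat{\VAL}]=\sum_a\E[y_ap_a]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $k=\lceil C/\eps^2\rceil$, so that the first term in Theorem~\ref{thm:alg} is at most $\eps/4$, and take $n=\lceil d^{1-1/(4k)}\rceil$. Then $1+4D/n\le9d^{1/(4k)}$, so the second term is at most $C^kd^{-1/8}$. If the constant in the hypothesis on $\eps$ is large enough, then $n\ge\sqrt D$, $C^k\le d^{1/16}$ and $d^{-1/16}\le\eps/4$. By Markov's inequality, one run is within $\eps$ with probability at least $3/4$. It uses $K(k+1)n$ samples. Hoeffding's inequality gives the claim for the median.
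\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
Here $z\sim N(\beta,H)$, where
\begin{equation}\label{eq:bH}
\beta_a=\E[y_a],\qquad H_{ab}=\E[y_az_b]-\beta_a\beta_b .
\end{equation}
The pair $(\beta,H)$ lies in a compact set depending on $K$ and $L$, onto which we project its estimate. By \eqref{eq:iso} with $k=1$, any continuous function of this pair can be estimated to any fixed accuracy from $O(\sqrt d)$ samples. One such function is $\PRED$, as observed in~\cite{KVB}. Since $|\VAL-\PRED|\le\zeta$, this settles the case $\eps>\zeta$.

As $\Sigma=I$, we have $\Delta_{b,l}=h(1-h)^{l-1}\theta_b$. So $p_a$ is a known polynomial in $z$ of degree at most $k$. Write
\[
\VAL=\sum_a\E[y_ap_a]+\Big(\PRED-\sum_a\E[z_ap_a]\Big)+\sum_a\E\big[(\mu_a-z_a)(\mathbf 1\{\pi=a\}-p_a)\big].
\]
By Proposition~\ref{prop:approx}, the last sum is at most $C\zeta/\sqrt k\le\eps/2$ in absolute value for some $k=O(\zeta^2/\eps^2)$. The middle term is a continuous function of $(\beta,H)$. By \eqref{eq:iso}, the first sum can be estimated to any fixed accuracy from $O_{\eps,\zeta}(d^{k/(k+1)})$ samples.
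\end{proof}

\section{Minimax Lower Bounds for Adaptive Algorithms}

\subsection{Notation}

Let $w\sim N(0,I_r)$. We write $\psi\perp\mathcal P_k$ if every coordinate of $\psi(w)$ is orthogonal to all polynomials in $w$ of degree at most $k$.

Let $P(\cdot\mid w)$ be a conditional distribution of $y\in\R^K$, with marginal $\bar P$. We say that $P$ has \emph{information at most $J$} if it has a density $\ell(w,y)$ with respect to $\bar P$, and $\E[(\ell(w,y)-1)^2]\le J$ for independent $w$ and $y\sim\bar P$. If $y\in\{\pm1\}^K$, the information is at most $2^K$.

Fix such a $P$, a number $\lambda\in[0,1]$, and a function $\psi:\R^r\to\R^K$ with $\sum_a|\psi_a|\le1$. Draw a uniformly random $r\times d$ matrix $U$ with orthonormal rows, and consider the following bandit. In each round, $x\sim N(0,I_d)$ and $w=Ux$, and an independent coin selects one of two cases.
\begin{enumerate}
\item With probability $1-\lambda$, it is a \emph{base round}, and $y\sim P(\cdot\mid w)$.
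\item Otherwise it is a \emph{test round}, and $y\in\{\pm1\}^K$ has probabilities $2^{-K}(1+\ip y{\psi(w)})$. Its mean is then $\psi(w)$.
\end{enumerate}
Given a $T$-round algorithm, let $\mathbb P_\psi$ be the law of its trajectory and output, averaged over $U$.

\subsection{Proof}

\textbf{Intuition:} The base rounds reveal a little about $U$, so that two draws from the posterior have overlap about $T/d$. If $\psi\perp\mathcal P_k$, a test round is sensitive only to the $(k+1)$st power of this overlap. The test rounds therefore look like noise until $T(T/d)^{k+1}$ is of order one.

\begin{lemma}[Main lemma for the lower bounds]\label{lem:main}
For all $r,J$ and $\eta\in(0,1)$ there is $A=A(r,J,\eta)\ge1$ with the following property. If $P$ has information at most $J$, $\psi\perp\mathcal P_k$, $T\ge\sqrt d$ and $T(AT/d)^{k+1}\le\eta^2$, then $\TV(\mathbb P_\psi,\mathbb P_0)\le2\eta$.
\end{lemma}

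\begin{proof}
Reveal the coin and the whole vector $y$ in every round. The algorithm can be simulated from these data, so it suffices to compare their laws for each fixed sequence of coins.

The data $\mathcal D$ from the base rounds have the same law in both cases. Let $Q$ be the law under which these rounds are i.i.d.\ from $N(0,I_d)\otimes\bar P$. Given $U$, the density of $\mathcal D$ with respect to $Q$ is $\Lambda_U=\prod_i\ell(Ux_i,y^{(i)})$. Its marginal density is $Z=\E_U[\Lambda_U]$, and the posterior of $U$ has density $\Lambda_U/Z$ with respect to the prior. Note that $\Pr(Z<\eta)=\E_Q[Z\mathbf 1\{Z<\eta\}]\le\eta$.

For two matrices $U,U'$, put $\rho=\|UU'^\top\|\le1$. For $\bar P$-almost every $y$, the function $\ell(\cdot,y)-1$ has mean zero. Fact~\ref{fact:mehler} with $k=0$ gives
\begin{equation}\label{eq:base}
\E_Q[\Lambda_U\Lambda_{U'}]\le(1+J\rho)^T\le e^{JT\rho}.
\end{equation}
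When $\psi=0$, the test rounds are independent of $\mathcal D$, with $x$ Gaussian and $y$ uniform and independent of $x$. Under this law, Fact~\ref{fact:mehler} gives
\[
0\le\E\big[(1+\ip y{\psi(Ux)})(1+\ip y{\psi(U'x)})\big]=1+\sum_a\E[\psi_a(Ux)\psi_a(U'x)]\le1+\rho^{k+1}.
\]
So the $\chi^2$-divergence between the two conditional laws of the test rounds given $\mathcal D$ satisfies
\[
\chi^2(\mathcal D)\le\E_{U,U'}\Big[\frac{\Lambda_U\Lambda_{U'}}{Z^2}\big(e^{T\rho^{k+1}}-1\big)\Big],
\]
where $U,U'$ are independent draws from the prior.

Let $t=AT/d$. The pairs with $\rho\le t$ contribute at most $e^{\eta^2}-1\le2\eta^2$. For the other pairs, use $\rho^{k+1}\le\rho$, integrate over $\mathcal D\sim Z\,dQ$ on the event $Z\ge\eta$, and apply \eqref{eq:base}. This gives
\begin{equation}\label{eq:chi}
\E\big[\mathbf 1\{Z\ge\eta\}\chi^2(\mathcal D)\big]\le2\eta^2+\eta^{-1}\,\E\big[e^{(J+1)T\rho}\mathbf 1\{\rho>t\}\big].
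\end{equation}

Each entry of $UU'^\top$ is distributed as a coordinate of a uniform unit vector, so it exceeds $s$ in absolute value with probability at most $2e^{-ds^2/2}$. Also, $\rho$ is at most $r$ times the largest absolute entry. Hence $Y=d\rho^2/(2r^2)$ satisfies $\Pr(Y>s)\le2r^2e^{-s}$, and $\E[e^{Y/2}]\le3r^2$.

Take $A\ge8r^2(J+1)$. On $\{\rho>t\}$ we then have $(J+1)T\rho\le Y/4$. We also have $Y\ge A^2/(2r^2)$ there, because $T\ge\sqrt d$. The last expectation in \eqref{eq:chi} is therefore at most $3r^2e^{-A^2/(8r^2)}$, which is at most $\eta^3$ for large $A$. By $\TV\le\frac12\sqrt{\chi^2}$ and Jensen's inequality, $\TV(\mathbb P_\psi,\mathbb P_0)\le\eta+\frac12\sqrt{3\eta^2}\le2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $k=\lfloor(\zeta/(33\eps))^2\rfloor\ge1$. By Lemma~\ref{lem:sign}, there is $f_k:\R\to[-1,1]$ with $f_k\perp\mathcal P_k$ and $\E[f_k(w)\sign(w)]\ge1/(8\sqrt k)$. Take $r=1$, $\lambda=1/2$ and $\psi=(\pm\zeta f_k,0)$. In a base round, let $y_1=w+g$ with an independent $g\sim N(0,1)$, and let $y_2$ be an independent fair sign. This $P$ has information $1$. We have
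\[
\mu_1=\tfrac12w\pm\tfrac\zeta2f_k(w),\qquad z_1=\tfrac12w,\qquad\mu_2=z_2=0.
\]
Also $\E[y_1^4]=13/2$ and $\Pr(|z_1|<t)\le2t$, so both bandits are in the class. Their values do not depend on $U$, and differ by
\[
\zeta\,\E[f_k(w)\mathbf 1\{w>0\}]\ge\frac{\zeta}{16\sqrt k}>2\eps .
\]
A successful algorithm therefore has $\TV(\mathbb P_\psi,\mathbb P_{-\psi})\ge1/3$.

Take $\eta=1/20$ and $T=\lfloor(\eta^2/A)\,d^{1-1/(k+2)}\rfloor$. The exponent is at least $2/3$, so $T\ge\sqrt d$ for $d\ge d_0$. Also $T(AT/d)^{k+1}\le\eta^2$. Lemma~\ref{lem:main}, applied to $\psi$ and to $-\psi$, gives $\TV(\mathbb P_\psi,\mathbb P_{-\psi})\le1/5$. Thus $T$ rounds do not suffice, and the bound follows from $1/(k+2)\le(33\eps/\zeta)^2$.

For binary rewards, take $\zeta=1$ and let $y_1=\sign(w)$ in base rounds. The information is again $1$, and
\begin{equation}\label{eq:binary}
\mu_1=\tfrac12\big(\sign(w)\pm f_k(w)\big),\qquad z_1=w/\sqrt{2\pi},\qquad\mu_2=z_2=0 .
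\end{equation}
Again $\Pr(|z_1|<t)\le2t$, and the rest of the argument is unchanged.
\end{proof}

The pair \eqref{eq:binary} lies in $\mathcal G_d(1/2)$. It extends to any $K$ by adding arms with constant reward $-1$. These arms carry no information and are never chosen by $\pi$. They also preserve (A3), since $\gap(z)\ge\min(|z_1|,1)$.

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
The upper bound is \eqref{eq:iso}. For the lower bound, the Hahn--Banach theorem gives $f:\R\to[-1,1]$ with $f\perp\mathcal P_{k-1}$ and $\E[f(w)w^k]>0$. Use it in place of $f_k$ in \eqref{eq:binary}. The scores are unchanged because $k\ge2$, and the two values of $\E[y_1z_1^k]$ differ by a constant. As above, Lemma~\ref{lem:main} with $k-1$ in place of $k$ bounds the total variation by $1/5$ at $T=\lfloor cd^{k/(k+1)}\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
Let $u$ be a uniform unit vector orthogonal to the first coordinate axis, and let $y_2$ be an independent fair sign. With probability $1/20$, let $y_1=\sign(x_1)$. Otherwise let $y_1$ be a sign with mean $0$ under the null, and with mean $f_1(\ip ux)$ under the alternative. In both cases $z_1=\sqrt{2/\pi}\,x_1/20$, so (A3) holds with $\gamma=1/20$.

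Under the null, $\BEST=1/40$. Under the alternative, playing arm $1$ when $\ip ux>0$ earns at least $\frac{19}{20}\cdot\frac1{16}>\frac1{40}+\frac2{100}$. Reveal the coins and all rewards. By Fact~\ref{fact:mehler}, the divergence of the averaged alternative from the null satisfies
\[
1+\chi^2\le\E\big[e^{T\ip u{u'}^2}\big]\le\big(1-2T/(d-1)\big)^{-1/2},
\]
since the even moments of $\ip u{u'}$ are at most those of $N(0,1/(d-1))$. For $T\le(d-1)/8$, the total variation is below $1/5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}, the Exact Limiting Error}

Throughout, ``moments'' means score moments of degree at most $k$. We write $z=\beta+Bx$ and $H=BB^\top$. By \eqref{eq:bH}, the moments determine $\beta$ and $H$.

\subsection{Upper Bound}

\begin{lemma}\label{lem:compact}
For every $\eta>0$ there is $\delta>0$ such that any two bandits in $\bigcup_d\mathcal G_d(\gamma)$ whose moments differ by at most $\delta$ have values that differ by at most $2\omega_k(\gamma)+\eta$.
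\end{lemma}

\begin{proof}
We first reduce to dimension $K$. After adding dummy coordinates, assume $d\ge K$, and write $B=H^{1/2}U$ where $U$ is $K\times d$ with orthonormal rows. Let $f(w)=\E[y\mid Ux=w]$. Then $\E[f]=\beta$ and $\E[f(w)w^\top]=BU^\top=H^{1/2}$. The bandit with context $w$ and rewards $f(w)$ therefore has scores $\beta+H^{1/2}w=z$. It has the same margin, moments and value as the original.

The set of measurable $f:\R^K\to[-1,1]^K$ is sequentially compact in the weak-$*$ topology of $L^\infty$ of the Gaussian measure. Suppose $f^{(n)}\to f$ in this topology, and each $f^{(n)}$ satisfies (A3). The least-squares coefficients converge, so the scores converge pointwise and in every $L^p$ with $p<\infty$. By Fatou's lemma, $f$ satisfies (A3). In particular its top score is almost surely unique, so $\mathbf 1\{\pi^{(n)}=a\}\to\mathbf 1\{\pi=a\}$ in $L^1$. The moments and the value are integrals of $f^{(n)}$ against functions that converge in $L^1$, so they converge to those of $f$.

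If the lemma failed, we could take a sequence of violating pairs with $\delta\to0$ and pass to a convergent subsequence. The limiting pair would contradict the definition of $\omega_k(\gamma)$.
\end{proof}

Fix $\eta$, take $\delta$ from the lemma, and estimate the moments with $n=\lfloor d^\alpha/(K(k+1))\rfloor$. Since $\alpha>k/(k+1)\ge1/2$, \eqref{eq:iso} shows that all estimates are within $\delta/2$ with probability tending to $1$, uniformly over $\mathcal G_d(\gamma)$.

Let $S$ be the set of values of the bandits in $\mathcal G_d(\gamma)$ whose moments are within $\delta/2$ of the estimates. Output $(\inf S+\sup S)/2$, or $0$ if $S$ is empty. On the event above, $S$ contains $\VAL$ and has diameter at most $2\omega_k(\gamma)+\eta$. The error never exceeds $2$, and $\eta$ is arbitrary, so $\limsup\mathcal R_d\le\omega_k(\gamma)$.

\subsection{Lower Bound}

Let $\gamma'>\gamma$, and let $\nu,\nu'\in\bigcup_d\mathcal G_d(\gamma')$ have equal moments. They share $\beta$ and $H$. If $H=0$ their values agree, so assume that $H$ has rank $r\ge1$. Write $H=GG^\top$, where $G$ is $K\times r$ and has pseudoinverse $G^+$.

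Under both bandits, $w=G^+(z-\beta)$ is distributed as $N(0,I_r)$, and $z=\beta+Gw$. Let $f(w)$ and $f'(w)$ be $\E[y\mid w]$ under $\nu$ and $\nu'$. Since $w$ is the same affine function of $z$ in both, $f'-f\perp\mathcal P_k$. Also $\E[f]=\beta$ and $\E[f(w)w^\top]=H(G^+)^\top=G$, and likewise for $f'$.

Put $\lambda=1-\gamma/\gamma'$ and $N=\lceil2K/\lambda\rceil$. For $0\le i\le N$, let $f^{[i]}=f+\frac iN(f'-f)$. Let $\nu_i$ be a bandit in dimension $d$ with $\pm1$ rewards of mean $(1-\lambda)f^{[i]}(Ux)$, where $U$ is uniformly random. Its scores are $(1-\lambda)(\beta+GUx)$, so $\nu_i\in\mathcal G_d(\gamma)$. For every $U$,
\[
\VAL(\nu_0)=(1-\lambda)\VAL(\nu),\qquad\VAL(\nu_N)=(1-\lambda)\VAL(\nu').
\]

Only one reward is seen in each round, so the law of the trajectory does not depend on how the $K$ signs are coupled given $x$. To compare $\nu_i$ and $\nu_{i+1}$, let the base rounds have independent signs with means $f^{[i]}(w)$, and take
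\[
\psi=\frac{1-\lambda}{\lambda N}(f'-f).
\]
Then $\sum_a|\psi_a|\le1$, $\psi\perp\mathcal P_k$, and $(1-\lambda)f^{[i]}+\lambda\psi=(1-\lambda)f^{[i+1]}$. So $\mathbb P_0$ and $\mathbb P_\psi$ are the laws of the trajectory under $\nu_i$ and $\nu_{i+1}$.

With $T=\lceil d^\alpha\rceil$ we have $T\ge\sqrt d$ and $T^{k+2}/d^{k+1}\to0$. Lemma~\ref{lem:main}, with $J=2^K$ and arbitrary $\eta$, shows that the total variation between consecutive laws tends to $0$, uniformly over algorithms. Since $N$ does not depend on $d$, the same holds between $\nu_0$ and $\nu_N$.

If two laws are at total variation distance $o(1)$ and have values $V$ and $V'$, the two expected errors of any estimator sum to at least $(1-o(1))|V-V'|$. Taking the supremum over $\nu,\nu'$ gives $\liminf\mathcal R_d\ge(\gamma/\gamma')\,\omega_k(\gamma')$. Now let $\gamma'\downarrow\gamma$.

\subsection{The Size of the Limit}

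The pair \eqref{eq:binary} has equal moments, so $\omega_k(\gamma+)\ge\omega_k(1/2)\ge1/(32\sqrt k)$. When $\Sigma=I$, the moments determine $\sum_a\E[y_ap_a]$, so Proposition~\ref{prop:approx} gives $\omega_k(\gamma)\le C/\sqrt k$.

For $K=2$, we have $\VAL=\frac12\E[y_1+y_2]+\frac12\E[(y_1-y_2)\sign(z_1-z_2)]$. If $z_1-z_2$ is constant, the moments determine $\VAL$. Otherwise $z_1-z_2=s(g-t)$ with $g\sim N(0,1)$, and the moments determine $s>0$ and $t$. Replacing $\sign(g-t)$ by its best polynomial approximation changes $\VAL$ by at most $e_k(t)$, and leaves a function of the moments. Hence $\omega_k(\gamma)\le\sup_te_k(t)$.

Conversely, fix $t$ and take $f$ from Lemma~\ref{lem:sign}. For small $s>0$, put $\kappa=s(\sqrt{\pi/2}+|t|)$ and
\[
\mu_1(g)=-\mu_2(g)=s\big(\sqrt{\pi/2}\,\sign(g)-t\big)\pm(1-\kappa)f(g).
\]
Both bandits have $z_1=-z_2=s(g-t)$, so they satisfy (A3) for some $\gamma>0$. Their moments agree, and their values differ by $2(1-\kappa)e_k(t)$. Letting $s\to0$ completes the proof. \qed

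\section{Auxiliary Lemmas}

\begin{fact}\label{fact:mehler}
Let $w,w'\sim N(0,I_r)$ be jointly Gaussian, with $\|\E[ww'^\top]\|=\rho$. If $f$ is real-valued and square integrable, and $f\perp\mathcal P_k$, then $|\E[f(w)f(w')]|\le\rho^{k+1}\E[f(w)^2]$.
\end{fact}

\begin{proof}
Rotate $w$ and $w'$ separately so that their cross-covariance is diagonal, with entries $\rho_i\in[0,\rho]$. Rotations preserve $\mathcal P_k$. The orthonormal Hermite polynomials satisfy $\E[h_{\mathbf j}(w)h_{\mathbf j'}(w')]=\mathbf 1\{\mathbf j=\mathbf j'\}\prod_i\rho_i^{j_i}$. Expand both rotated functions in this basis and apply Cauchy--Schwarz.
\end{proof}

The order $1/\sqrt k$ in the next lemma is known (see~\cite{DKPZ}). We include a proof for the explicit constant.

\begin{lemma}\label{lem:sign}
For $k\ge1$ and $t\in\R$, there is $f:\R\to[-1,1]$ with $f\perp\mathcal P_k$ and $\E[f(g)\sign(g-t)]=e_k(t)$. Moreover, $e_k(0)\ge1/(8\sqrt k)$.
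\end{lemma}

\begin{proof}
The first claim is the Hahn--Banach theorem in $L^1$. For the second, let $p$ attain $e_k(0)\le1$, so that $\|p\|_1\le2$. Gaussian hypercontractivity states that $\|p\|_4\le3^{k/2}\|p\|_2$. With H\"older's inequality, it gives $\|p\|_2\le3^k\|p\|_1\le2\cdot3^k$.

Let $u=6\sqrt k$. The $j$th Hermite coefficient of $\sin(ug)$ is at most $e^{-u^2/2}u^j/\sqrt{j!}$ in absolute value, and $e^{-u^2}\sum_{j\le k}u^{2j}/j!\le2^ke^{-u^2/2}$. Therefore
\[
|\E[p(g)\sin(ug)]|\le2\,(3\sqrt2\,e^{-9})^k\le0.002/\sqrt k .
\]
The function $\Phi(u)=\int_0^\infty\sin(us)e^{-s^2/2}\,ds$ solves $\Phi'=1-u\Phi$ with $\Phi(0)=0$. So $\Phi(u)=e^{-u^2/2}\int_0^ue^{s^2/2}\,ds\ge(1-e^{-u^2/2})/u$, and
\[
\E[\sign(g)\sin(ug)]=\sqrt{2/\pi}\,\Phi(u)\ge0.132/\sqrt k .
\]
Since $|\sin|\le1$, we conclude that $e_k(0)\ge\E[(\sign(g)-p(g))\sin(ug)]\ge0.13/\sqrt k$.
\end{proof}

\end{document}
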